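# Charging Regret to the Selector: A Simpler Proof of the Ostasos Guarantee in Online Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A selector that switches among online algorithms should retain the worst-case guarantee of its best candidate. Chen, Zheng and Yu proved this for their framework Ostasos, up to a loss of order regret divided by the horizon. In this paper, we prove their theorem with one chain of three inequalities, one for each hypothesis. The proof charges the regret to the selector's own reward, so it needs no estimate of the offline optimum and no exchange of a maximum with a minimum. It also gives a sharper *competitive ratio*, which is tight for general selectors.**

***Index Terms*—Online optimization, algorithm selection, competitive ratio, static regret**

## I. Introduction

When the input distribution varies with time, different online algorithms do well in different periods. Ostasos [1] therefore reselects an algorithm from a candidate set $\mathcal A$ in each of $T$ epochs. Its main guarantee [1, Theorem 1] is a *competitive ratio* of at least

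$$\max_{A\in\mathcal A}CR(A)-O\!\left(\frac{Regret_S}{T}\right),$$

so that sublinear static regret yields the best candidate's ratio in the limit.

The proof in [1] measures the regret against the offline optimum. It has to estimate the growth of that optimum, move an error term out of a minimum over distributions, and apply the max–min inequality. All three steps can be avoided. The regret is a small fraction of the reward that the selector itself collects, so the selector is within a factor $1+\varepsilon$ of every candidate. Multiplicative comparisons of this kind are a standard idea [2], [3], which we apply to the model of [1].

Our first contribution is the resulting proof. It establishes the full theorem, uses no outside result, and gives the explicit ratio $\max_A CR(A)/(1+\varepsilon)$.

Our second contribution is an example showing that this ratio is tight for general selectors and that the positive lower bound on rewards is necessary. The proof of the main theorem does not depend on it.

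## II. A Motivating Example

Suppose that there are 10 epochs, every candidate earns at least 1 per epoch, the best candidate is $\frac12$-competitive, and the regret is at most 5.

If we charge the regret to the offline optimum, which is at least 10, we obtain the ratio $\frac12-\frac5{10}=0$.

Instead, note that the selector itself earns at least 10. Its regret is then at most half of its own reward, so it earns at least $\frac23$ of what any candidate earns. Its ratio is therefore at least $\frac23\cdot\frac12=\frac13$. The general proof is this same calculation.

## III. The Selection Framework

### A. Problem Statement and Preliminaries

We use the model of [1]. In epoch $t$, a selector picks $A_t$ from a finite set $\mathcal A$, and an input $x_t$ is drawn from a distribution $\mathcal D_t$. Candidate $A$ has reward $R_{x_t,A}$ with mean $\mu_{t,A}$, and the offline optimum has mean reward $\mu_{t,OPT}$. The totals of a candidate, the selector and the optimum are

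$$V_A=\sum_{t=1}^T\mu_{t,A},\qquad V=\mathbb E\sum_{t=1}^T\mu_{t,A_t},\qquad OPT=\sum_{t=1}^T\mu_{t,OPT}.$$

**Competitive Ratio.** An algorithm with total $W$ has ratio $\rho\in[0,1]$ with additive constant $c\ge0$ if

$$W\ge\rho\cdot OPT-c \tag{1}$$

for every sequence $(\mathcal D_1,\dots,\mathcal D_T)$, where $c$ depends on neither $T$ nor the sequence. We write $CR(A)$ for the ratio of candidate $A$. The definition in [1] is (1), while the proof there uses the worst-case quotient $W/OPT$, which is the case $c=0$. We cover both.

**Static Regret.** The static regret is $Regret_S=\max_{A\in\mathcal A}V_A-V$. As in [1], it enters the theorem through a bound $B=B(T)\ge0$ that holds for every sequence:

$$V+B\ge V_A\qquad\text{for all }A\in\mathcal A. \tag{2}$$

One may take $B$ to be the worst-case regret itself. This is nonnegative, because no selector beats the best candidate on a constant sequence.

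The only other hypothesis is the lower bound from Assumption 1 of [1].

**Assumption 1.** *There is a constant $C>0$ such that $R_{x,A}\ge C$ for every input $x$ and every $A\in\mathcal A$.*

### B. Theoretical Analysis

**Theorem 1.** *Under Assumption 1, consider any selector with static regret at most $B$. Let $\rho=\max_{A\in\mathcal A}CR(A)$ and $\varepsilon=B/(CT)$. Then the selector has competitive ratio at least*

$$\frac{\rho}{1+\varepsilon}\ \ge\ \rho-\frac{B}{CT},$$

*with the same additive constant as a candidate attaining $\rho$. In particular, if $B=o(T)$, its ratio is at least $\rho$ in the limit $T\to\infty$.*

*Proof.* Let $A$ have ratio $\rho$ with constant $c$, and fix any sequence of distributions. Every epoch pays the selector at least $C$, so $\varepsilon V\ge\varepsilon CT=B$. Together with (2) and (1), this gives

$$(1+\varepsilon)V\ \ge\ V+B\ \ge\ V_A\ \ge\ \rho\cdot OPT-c. \tag{3}$$

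Hence $V\ge\frac{\rho}{1+\varepsilon}\,OPT-c$. The loss in ratio is $\frac{\rho\varepsilon}{1+\varepsilon}\le\varepsilon=\frac{B}{CT}$, which tends to zero if $B=o(T)$. □

**Remark:** The chain (3) also holds for a single run. Replace $V$ by that run's $\sum_t\mu_{t,A_t}$, and let $B\ge0$ bound that run's regret.

The next theorem shows that the short argument gives nothing away.

**Theorem 2.** *Let $0<\rho\le1$.*

*(i) For all $0<C\le D$ and integers $0\le n\le T$, there are a problem with candidate rewards in $[C,D]$ and best candidate ratio $\rho$, and a selector with worst-case regret $B=(D-C)n$, whose worst-case quotient $V/OPT$ is exactly $\rho/(1+\varepsilon)$.*

*(ii) If zero rewards are allowed, a selector can have regret $O(\sqrt T)$ and no positive constant competitive ratio, although one of its candidates has ratio $\rho$.*

We give the construction in the Appendix.

## IV. Applying the Theorem to Ostasos

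Ostasos [1, Algorithm 1] runs a UCB-based rule and restarts it when a test reports a change of distribution. It picks one candidate in each epoch, so it is a selector in the sense of Sec. III. Let $B$ be its worst-case static regret over the whole horizon, restarts included. Theorem 1 then gives the main theorem of [1].

**Corollary 1** ([1, Theorem 1])**.** *Under Assumption 1, Ostasos achieves the ratio $\max_{A\in\mathcal A}CR(A)-O(Regret_S/T)$, with implied constant at most $1/C$. If its static regret is sublinear, its limiting ratio is at least $\max_{A\in\mathcal A}CR(A)$.*

**Remark:** Sublinear regret is a hypothesis, both here and in [1, Theorem 1], and it is not automatic. Property 1 of [1] asserts that the default selector runs every candidate at least once in every $l/2$ epochs, where $l$ is its queue size. On a constant sequence where some candidate's mean is $\Delta>0$ below the best, any rule with this property has regret at least $\Delta\lfloor 2T/l\rfloor$. This is linear for fixed $l$. The regret bound of [4], on which the default selector is based, compares only with policies that obey minimum selection fractions. The finite-horizon statement of Corollary 1 holds regardless.

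## V. Comparison of Proofs

We compare (3) with two benchmarks:

- **Original:** the proof in [1].
- **Additive:** the routine shortening of that proof, and the simplest alternative we know. It fixes a best candidate $A$, deduces $OPT\ge V_A\ge CT$ from optimality, and then writes $V\ge V_A-B\ge\rho\, OPT-c-B\ge(\rho-\varepsilon)OPT-c$.

TABLE I. Steps and conclusions of the three proofs.

| | Original | Additive | This paper |
|---|---|---|---|
| Moves an error term out of a minimum | yes | no | no |
| Exchanges max and min | yes | no | no |
| Needs a lower bound on $OPT$ | yes | yes | no |
| Tracks the constant $c$ in (1) | no | yes | yes |
| Ratio obtained | $\rho-O(B/T)$ | $\rho-\varepsilon$ | $\rho/(1+\varepsilon)$ |

The original proof is already short, so the saving in length is modest. The main simplification is that no auxiliary fact about the optimum remains. The three inequalities in (3) are the reward bound, the regret bound and the candidate's guarantee, each used once. In particular, (3) holds with any benchmark in place of $OPT$, optimal or not.

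## VI. Related Work

Earlier work falls into two groups.

**Combining online algorithms:** The model and the theorem reproved here are due to Chen, Zheng and Yu [1], the closest prior work. Azar, Broder and Manasse [5] combine competitive algorithms for metrical task systems. Blum and Burch [2] use experts algorithms for this purpose, and Kalai and Vempala [3] give $(1+\varepsilon)$-competitive algorithms against the best fixed decision. We take the multiplicative viewpoint from these two papers. Zeynali *et al.* [6] learn within classes of competitive algorithms and also measure the loss in ratio by a multiplicative factor.

**Regret and competitive ratio:** Bounding regret in terms of the learner's own reward is a known device, used for example by Bubeck *et al.* [7]. Daniely and Mansour [8] preserve a base algorithm's competitive ratio while achieving low regret on every interval in metrical task systems. Andrew *et al.* [9] show that the two goals conflict in smoothed online convex optimization. The last two works involve switching costs, which the model of [1] does not have.

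## VII. Conclusion

We proved the Ostasos guarantee by charging regret to the selector's own reward. The proof is a single chain of inequalities that applies to every selector. It yields the ratio $\max_A CR(A)/(1+B/(CT))$, which cannot be improved under the same hypotheses.

## Appendix

### A. Proof of Theorem 2

Take two inputs $u,v$ and two candidates. Candidate $A^1$ earns $C$ on $u$ and $D$ on $v$, while $A^2$ always earns $C$. The offline optimum earns $R_{x,A^1}/\rho$ on input $x$, using an action that neither candidate takes. Then $V_{A^2}\le V_{A^1}=\rho\cdot OPT$ on every sequence, so the best candidate ratio is $\rho$.

Fix a set $S\subseteq\{1,\dots,T\}$ of size $n$. The selector runs $A^2$ in the epochs of $S$ and $A^1$ in all others. Its regret is

$$(D-C)\sum_{t\in S}\Pr(x_t=v)\ \le\ (D-C)n=B.$$

Equality holds for the deterministic sequence with $x_t=v$ on $S$ and $x_t=u$ elsewhere. On that sequence,

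$$V=CT,\qquad OPT=\frac{CT+B}{\rho}. \tag{4}$$

(i) For $C>0$, (4) gives $V/OPT=\rho/(1+\varepsilon)$. By Theorem 1 with $c=0$, no sequence gives less.

(ii) Take $C=0$ and $D=1$, and let $S$ consist of the perfect squares up to $T$. Then $B=\lfloor\sqrt T\rfloor$, and (4) gives $V=0$ while $OPT\to\infty$. Hence, for any fixed positive ratio and any constant $c$, (1) fails for large $T$. □

## References

[1] W. Chen, J. Zheng, and H. Yu, "Dynamically choosing the candidate algorithm with Ostasos in online optimization," in *IEEE INFOCOM*, 2021.

[2] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, pp. 35–58, 2000.

[3] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, pp. 291–307, 2005.

[4] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *IEEE INFOCOM*, 2019, pp. 1702–1710.

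[5] Y. Azar, A. Z. Broder, and M. S. Manasse, "On-line choice of on-line algorithms," in *ACM-SIAM SODA*, 1993, pp. 432–440.

[6] A. Zeynali, B. Sun, M. Hajiesmaili, and A. Wierman, "Data-driven competitive algorithms for online knapsack and set cover," arXiv:2012.05361, 2020.

[7] S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh, "Multi-scale online learning and its applications to online auctions," arXiv:1705.09700, 2017.

[8] A. Daniely and Y. Mansour, "Competitive ratio versus regret minimization: achieving the best of both worlds," arXiv:1904.03602, 2019.

[9] L. L. H. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman, "A tale of two metrics: Simultaneous bounds on competitiveness and regret," in *COLT*, 2013, pp. 741–763.
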